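# Minimax Reinforcement Learning in Probabilistic Reward Machines with Hidden States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning with a known probabilistic reward machine (PRM) whose state may be hidden from the agent. For an observed machine state, Lin and Zhang (2024) proved regret $\widetilde O(\sqrt{HOAT}+H^2O^2A^{3/2}+H\sqrt T)$ with horizon $H$, $O$ observations, $A$ actions and $T$ steps. We remove the observability assumption and show that, for every $T$, the minimax regret is

$$\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{\min\{d,\Delta,O\}\,HOAT}\Big\}\Big).$$

Here $d$ is the number of machine states that the agent can confuse at one time, and $\Delta$ is the number of steps for which the confusion can last. The lower bound assumes only that $A\ge2$, that $O$ exceeds a constant and that $H\gtrsim\log O$. An observed machine has $d=1$, and our bound is then $\widetilde O(\sqrt{HOAT})$ with no additive terms. In contrast, a machine with $Q\le\min\{H,O\}$ states that shows only its rewards can raise the regret by a factor of order $\sqrt Q$. Our guarantee is statistical: the algorithm does not run in polynomial time.

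## 1 Introduction

Many tasks cannot be scored one step at a time. A maintenance robot may have to drain a pipe, seal its joints and then run a pressure test, so that the value of each operation depends on the earlier ones. A reward machine (Toro Icarte et al., 2018) records this progress in a finite automaton. A probabilistic reward machine (Dohmen et al., 2022) also lets the progress be random, as when a seal holds with probability $0.8$.

Lin and Zhang (2024) studied a known PRM in an unknown environment. Their regret bound depends only logarithmically on the number $Q$ of machine states. It matches the lower bound $\Omega(\sqrt{HOAT})$ up to logarithms once $T\ge H^3O^3A^2$ and $OA\ge H$.

Their algorithm reads the machine state after every step. This is harmless for a deterministic machine, whose state can be computed from the trajectory. For a probabilistic machine it is a real restriction. The robot above does not learn whether a seal has held until the pressure test.

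In this paper, we let the machine emit an arbitrary signal in place of its state, and we determine the minimax regret up to logarithmic factors.

- **Upper bound (Theorem 1).** Regret $\widetilde O(\sqrt{\min\{d,\Delta,O\}HOAT})$ is achievable for every machine and every $T$. For observed machines, both additive terms of Lin and Zhang disappear, along with both conditions for optimality.
- **Lower bound (Theorem 2).** The factor $\min\{d,\Delta,O\}$ is necessary. Hiding the state of a machine can therefore turn a logarithmic dependence on $Q$ into a factor $\sqrt Q$. This happens even when the machine only makes a secret choice among four-state deterministic machines.

In the observed case, the result of Lin and Zhang keeps two advantages. Their algorithm is computationally efficient, and their leading term has one fewer logarithmic factor.

## 2 Related Work

**Reward machines.** Bourel et al. (2023) proved regret bounds for deterministic machines. Bourel et al. (2024) treat probabilistic machines with unknown transitions under the average-reward criterion. These works, like the closest one by Lin and Zhang (2024), assume that the machine state is observed. Beliefs over machine states appear in work on noisy labels (Verginis et al., 2022; Parac et al., 2026). We know of no minimax regret bounds in that setting.

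**Partial observability.** Learning hidden dynamics can take exponentially many episodes, even when the hidden state is fixed within an episode (Kwon et al., 2021). Positive results use assumptions such as revealing observations (Liu et al., 2022) or hindsight access to the state (Lee et al., 2023). We need neither, because our hidden component is known and our unknown component is observed.

**Lower-order terms.** For time-homogeneous MDPs with $S$ states, the bounds of Azar et al. (2017), Zhang et al. (2021) and Zhou et al. (2026) have additive terms at least quadratic in $S$. Zhang et al. (2024) remove such terms when each step has its own kernel, using the independence of the data across steps. That independence is absent here, so we prove the bound we need from scratch. We borrow their doubling batches and their union bound over the times at which batches are completed.

**Techniques.** Lemma 2 combines three known ideas:

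- minimax duality with a Bayesian information argument (Russo and Van Roy, 2016; Bubeck et al., 2015);
- conditioning on a random number of variables (Raghavendra and Tan, 2012);
- replacing a process by a Markov chain with the same marginals (Derman and Strauch, 1966).

We also use belief grids (Lovejoy, 1991), optimistic absorbing states (Brafman and Tennenholtz, 2002) and trajectories assembled from stored samples (Wang et al., 2020). The lower bound uses the fingerprinting idea of memory checking (Blum et al., 1994) and the usual tree of arms (Domingues et al., 2021).

## 3 Problem Formulation

**Labeled MDPs with partially observed machines.** The environment has finite sets $\mathcal O$ of observations and $\mathcal A$ of actions, an unknown kernel $p(o'\mid o,a)$ and a known labeling function $L(o,a,o')$. The machine is known. It has a set $\mathcal Q$ of $Q$ states, a set of $Y$ signals and a kernel $\tau(q',y\mid q,\sigma)$.

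There are $K$ episodes of length $H$, and $T=KH$. Episode $k$ begins at a pair $s_{k,1}=(q_1,o_1)$, which is shown to the agent and may be chosen adversarially from the visible past. At step $h$ the agent picks $a_h$, and then

$$o_{h+1}\sim p(\cdot\mid o_h,a_h),\qquad \sigma_h=L(o_h,a_h,o_{h+1}),\qquad (q_{h+1},y_h)\sim\tau(\cdot\mid q_h,\sigma_h).$$

The machine's transition pays a reward in $[0,1]$, with known mean $\nu(q_h,\sigma_h)$ given the state and label. The agent sees only $o_{h+1}$ and $y_h$. If rewards are visible, they are part of the signal.

A policy is a possibly randomized map from the visible history of an episode to an action. Let $V^\pi$ be its expected return, and let $V^*=\max_\pi V^\pi$. The regret is

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^*(s_{k,1})-V^{\pi_k}(s_{k,1})\big).$$

Let $b_h$ be the posterior of $q_h$ given the visible history. It depends on $q_1$, the labels and the signals, but not on $p$.

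**Definition 1.** Consider all start states, all sequences of labels in the range of $L$, and all signal sequences of positive probability.

- The *ambiguity* $d$ is the largest support size of any $b_h$ with $h\le H$.
- The *blackout length* $\Delta$ is the least integer such that, for every $h\le H$, some $b_j$ with $h-\Delta<j\le h$ is a point mass.

We write $d_*=\min\{d,\Delta,O\}$.

Always $d\le Q$ and $\Delta\le H$. The setting of Lin and Zhang is $y_h=q_{h+1}$, which gives $d=\Delta=1$. There the rewards carry no further information and can be ignored. Label noise with a known law is also covered, since the machine can draw the true label and emit the noisy reading.

The next lemma takes the place of the usual cross-product construction.

**Lemma 1.** For each $\rho\in(0,1)$, put $\iota=\ln(6QOAYT/\rho)$. There is a finite *surrogate MDP* with the following properties.

1. Its state $x\in\mathcal X$ contains the step number, the current observation $o(x)$ and the last signal. It is computed from the visible history, and $\ln|\mathcal X|=O(\min\{d,\Delta\}\,\iota)$.
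2. Action $a$ produces $z\sim p(\cdot\mid o(x),a)$ and then $x'\sim\kappa(\cdot\mid x,a,z)$. The only reward is a terminal payoff $g(x)\in[0,1]$. Both $\kappa$ and $g$ are known.
3. For every policy, the true and surrogate laws of the visible trajectory are within $\rho/(2K)$ in total variation. The surrogate value $\bar V^\pi$ satisfies $|V^\pi-H\bar V^\pi|\le 2H/K$.

## 4 Learning Algorithms and Results

Our algorithm mixes stored samples and fresh transitions into one sequence, and treats that sequence as a shuffled deck of cards.

A *card game* has finitely many card types, a finite state set $\mathcal V$, a start state and some absorbing states. It also has a kernel $\Gamma(v'\mid v,a,\text{card})$ and a payoff function $\mathcal V\to[0,2]$. A deck of $2M$ cards is shuffled uniformly.

A *player* knows the game but not the contents of the deck. It chooses $t\in\{0,\dots,M-1\}$, previews the first $t$ cards and then plays $M$ rounds. In each round it picks an action, sees the next card and sees the state move according to $\Gamma$. It receives the payoff of the final state.

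A *rule* is a map $\pi:\mathcal V\to\mathcal A$, played on the first $M$ cards. Let $\mathrm{dur}(\pi)$ be the number of rounds that it begins in a non-absorbing state.

**Lemma 2.** For every card game, every $M$ and all $\epsilon,\ell>0$, there is a randomized player such that, for every deck and every rule $\pi$,

$$\mathbb E[\text{payoff of }\pi]-\mathbb E[\text{payoff of the player}]\le\epsilon+\frac1{2\epsilon}\Big(\frac{\ln(|\mathcal V|A)+\ell}{M}\,\mathbb E\,\mathrm{dur}(\pi)+e^{-\ell}\Big).$$

The number of card types does not enter this bound.

**The game we use.** A card is either a *stop card* or has a *suit* $(o,a)$ and a *face* $z\in\mathcal O$. The states are the elements of $\mathcal X$ and $\mathcal X\times\mathcal A$, together with a state *quit*. In state $x$, the chosen action $a$ becomes *pending*. In state $(x,a)$, the action $a$ stays pending and the player's choice is ignored. The next card acts as follows.

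- A stop card leads to quit.
- A card with suit $(o(x),a)$ and face $z$ leads to $x'\sim\kappa(\cdot\mid x,a,z)$. We call such a round a *draw*.
- Any other card leads to $(x,a)$.

Quit and the terminal states of $\mathcal X$ are absorbing. Terminal states pay $g$, and all other states pay $2$. An action with little data will have a rare suit and will often end in quit, which makes it attractive to explore.

**Batches and parameters.** Let $N=OA$. Split the successive outcomes of each pair $(o,a)$ into *batches* of sizes $1,2,4,\dots$, and write $n_c$ for the size of batch $c$. The *active* batch of a pair is the last one completed before the current episode. Set

$$\ell=10\ln\frac{2NT}{\rho},\quad \theta=\frac1{8\ell},\quad \Lambda=\ln|\mathcal X|+3\ell,\quad \epsilon=\sqrt{\frac{N\Lambda\ell^3}{K}},\quad \beta=\frac{30\Lambda}{\theta\epsilon}.\tag{1}$$

An active batch is *large* if $n_c\ge\beta$. We identify it with the suit of its pair. For each $M$ and each start state, fix one player from Lemma 2.

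> **Algorithm 1: `DECK-PRM` (one episode)**
>
> 1. Shuffle each large batch $c$. Its first $r_c=\lfloor\theta n_c/4\rfloor$ entries form its *side pile*.
> 2. Put $W=\beta+\sum_{c\text{ large}}n_c$ and $M=\lceil\theta W/32\rceil$.
> 3. Generate $2M$ cards without faces, independently. Each has suit $c$ with probability $n_c/W$ and is a stop card with probability $\beta/W$.
> 4. Run the player from the initial surrogate state. At a draw, execute the pending action and use the new observation as the face. Give every other suited card, including those in the preview, the next face from its side pile.
> 5. Quit if a stop card arrives during play, if $M$ rounds pass before the episode ends, or if some suit $c$ appears for the $(r_c+1)$-th time. We call the last event *overflow*.
> 6. On quitting, execute the pending action, if there is one, and finish the episode arbitrarily. Add all transitions of the episode to the batches.

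If a signal occurs that is impossible in the surrogate, the learner continues arbitrarily.

**Theorem 1 (Regret bound).** There is an absolute constant $C_0$ such that, for every machine, every $K\ge1$ and every $\rho\in(0,1)$, there is a learner with the following guarantee. For every $p$, with probability at least $1-\rho$,

$$\mathrm{Regret}(K)\le C_0\,\iota^2\sqrt{d_*HOAT},\qquad \iota=\ln(6QOAYT/\rho).$$

The learner is `DECK-PRM` if $\min\{d,\Delta\}\le O$. Otherwise it is the optimistic planner of Lemma 8. The proof is in Appendix C.

The player of Lemma 2 is computable by solving a finite but very large matrix game. Some computational cost is to be expected for general hidden machines. Planning for them includes finite-horizon POMDP planning, which is PSPACE-hard (Papadimitriou and Tsitsiklis, 1987).

## 5 The Cost of a Hidden Machine State

**Theorem 2 (Lower bound).** There is an absolute constant $c_0>0$ with the following property. Let $A\ge2$, $O\ge200$, $d\ge1$, $K\ge1$ and $\max\{200,4\log_2O\}\le\Delta\le H$. There are a labeling function and a machine, with ambiguity at most $d$ and blackout length at most $\Delta$, such that every learner satisfies

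$$\mathbb E\,\mathrm{Regret}(K)\ge c_0\min\big\{T,\sqrt{\min\{d,\Delta,O\}\,HOAT}\big\}$$

for some $p$ and a fixed start state. If $\Delta=H$, the machine has $O(d)$ states and its only signal is the reward. If $d=1$, the machine is deterministic.

Deterministic machines have blackout length one. The case $d=1$ therefore also covers the values of $\Delta$ below the stated range, up to a factor $O(\sqrt{\log O})$.

The construction makes the agent commit to a string of $m\asymp d_*$ bits, which is a bet on the outcome of an unknown transition. Storing the string would take $2^m$ states. The hidden machine stores only one secret parity of it, which takes $O(m)$ states. After the transition, the agent must recite the string, and any change is caught with constant probability. The details are in Appendix D.

**Corollary 1.** Let $A,O,H$ be as in Theorem 2, and let $Q$ exceed an absolute constant. Over machines with at most $Q$ states that show only their rewards, the minimax expected regret is

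$$\widetilde\Theta\Big(\min\big\{T,\sqrt{\min\{Q,H,O\}\,HOAT}\big\}\Big).$$

If the same machines show their states, it is $\widetilde O(\sqrt{HOAT})$.

This follows from Theorem 1 with $\rho=1/T$ and Theorem 2 with $\Delta=H$.

## 6 Conclusion

We determined, up to logarithms and for every number of episodes, the minimax regret for known PRMs with a partially observed state. The price of partial observation is $\sqrt{\min\{d,\Delta,O\}}$. We do not know whether this rate can be attained in polynomial time for every fixed $d$. Another open direction is a machine that is both hidden and unknown.

## A Table of notation

| Symbol | Meaning |
|---|---|
| $\mathcal X,\kappa,g,\bar V$ | States, known kernel, payoff and values of the surrogate |
| $x_k$ | Initial surrogate state of episode $k$ |
| $\ell,\theta,\Lambda,\epsilon,\beta$ | Parameters in (1) |
| $\delta$ | $e^{-\ell}=(\rho/2NT)^{10}$ |
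| $J$ | Number of batches, $N(\lfloor\log_2T\rfloor+1)\le N\min\{\ell,T\}$ |
| $n_c,r_c,p_c$ | Size, side-pile size and sampling law of batch $c$ |
| $Z$ | Contents of all $J$ batches, drawn independently in advance |
| $\mathbb P_k,\mathbb E_k$ | Conditioning on the history before episode $k$ and on $x_k$ |

## B Notation

Lemmas 3–8 concern the surrogate. If $\epsilon>1/3$, the surrogate regret is at most $K\le3\epsilon K$, which suffices. In the analysis of `DECK-PRM` we therefore assume $\epsilon\le1/3$. Then $\ell\le T$ and $\epsilon^2\ge1/T$, so

$$\theta\beta\ge270\ell,\qquad 500NT\ell\delta\le\epsilon^2,\qquad \theta W/32\le M\le\theta W/30.\tag{2}$$

Among the $2M$ cards, suit $c$ appears at most $\theta n_c/15$ times in expectation. Overflow requires more than $\theta n_c/4$ appearances, which has probability at most $e^{-\theta n_c/8}$ by a Chernoff bound. Also, $M$ given cards contain no stop card with probability at most $e^{-\theta\beta/32}$. Hence

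$$\mathbb P(\text{overflow among the }2M\text{ cards})\le N\delta,\qquad \mathbb P(\text{no stop card in }M\text{ rounds})\le\delta.\tag{3}$$

### B.1 Real and virtual runs

Fix $Z$, a start state and a choice of active batches. The *real run* is an episode of Algorithm 1, with fresh transitions from $p$, up to the time when it finishes or quits. It pays $g$ if it finishes and $2$ if it quits.

The *virtual run* differs only at draws. Draws of suit $c$ take their faces, in order, from positions $r_c+1,\dots,2r_c$ of the shuffled batch.

We write $U_k^{\rm real}$ and $U_k^{\rm vir}$ for the expected payoffs with the active batches and start state of episode $k$. These expectations include the shuffles and hold $Z$ fixed.

### B.2 Alarms and tests

Given integers $\lambda_c\ge1$, we can add *alarms* to either run. Just before each draw of suit $c$, an independent coin ends the run with probability $\min\{1,\lambda_c\beta/n_c\}$, and the payoff is then $3$. Alarms are used only in the analysis of `DECK-PRM`. A *context* $\zeta$ consists of a choice of active batches, a start state and a vector $\lambda$.

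A *test* for batch $c$ is a function $f:\mathcal O\to(-\infty,1]$ with $\mathbb E_{z\sim p_c}e^{f(z)}\le1$. Convex combinations of tests are tests. For $w:\mathcal O\to[0,3]$, the function

$$f(z)=\ln\frac{1+\epsilon w(z)}{1+\epsilon\,\mathbb E_{p_c}w}\tag{4}$$

is a test.

## C Proof of the Regret Bounds

### C.1 Proof of Lemma 1

We first choose a finite set of beliefs.

If $\Delta\le d$, use exact posteriors. Each arises from a point mass by fewer than $\Delta$ Bayes updates. There are at most $O^2AY$ pairs of a label and a signal, so at most $Q\Delta(O^2AY)^\Delta$ beliefs occur.

If $d<\Delta$, put $G=\lceil2dT/\rho\rceil$. After each update, round the belief to a distribution whose entries are multiples of $1/G$, without enlarging its support. By induction, its support lies inside that of the exact posterior. Thus at most $(Q(G+1))^d$ beliefs occur.

In both cases, each rounding moves the belief by at most $\gamma=\rho/(2T)$ in total variation.

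A surrogate state is $(h,o,y,b,u)$, where $u\in\{0,1/K,\dots,H\}$ is the accumulated reward. Given the action and the next observation, compute the label $\sigma$ and draw the signal as if $q\sim b$. Add $\sum_qb(q)\nu(q,\sigma)$, rounded down to a multiple of $1/K$, to $u$. Then update and round $b$. At step $H+1$, discard $b$ and pay $g=u/H$. This gives parts 1 and 2.

For part 3, fix a policy. Let hybrid $j$ follow the surrogate before step $j$, collecting the unrounded mean rewards. It then draws $q_j$ from the surrogate belief and follows the true machine. Hybrid $1$ is the true process, and hybrid $H+1$ is the surrogate.

Hybrids $j$ and $j+1$ have the same visible law and the same expected reward through step $j$. Given that visible history, their laws of $q_{j+1}$ differ by one rounding. Their visible laws therefore differ by at most $\gamma$, and their values by at most $H\gamma$. Sum over $j$, and add $H/K$ for the rounding of rewards. ∎

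### C.2 Proof of Lemma 2

There are finitely many deterministic players and finitely many pairs $\Theta=(\text{deck},\pi)$. By the minimax theorem, it suffices to fix a prior on $\Theta$ and find a player that satisfies the inequality on average. All probabilities below include this prior.

Let $C_1,\dots,C_{2M}$ be the cards, and let $\mathcal D_u$ be the multiset of the first $u$ cards. Let $(v_s,a_s)$ be the state and action of $\pi$ after $s$ rounds. Put $\Xi_s=(v_s,a_s)$ if $v_s$ is not absorbing, and $\Xi_s=\dagger$ otherwise.

*Step 1: an information inequality.* For $u\ge s$, define $\phi_s(u)=I(\Theta;\Xi_s\mid\mathcal D_u)$. Given $(\Theta,\mathcal D_u)$, the card $C_{u+1}$ is uniform among the remaining cards and independent of $\Xi_s$. The chain rule gives

$$\phi_s(u)=I(\Theta,C_{u+1};\Xi_s\mid\mathcal D_u)=I(C_{u+1};\Xi_s\mid\mathcal D_u)+I(\Theta;\Xi_s\mid\mathcal D_{u+1},C_{u+1}).$$

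Given $\mathcal D_{u+1}$, the card $C_{u+1}$ is a uniform member of it and is independent of $\Theta$. So the last term equals $I(\Theta;\Xi_s,C_{u+1}\mid\mathcal D_{u+1})$, which is at least $\phi_s(u+1)$. Telescoping yields

$$\sum_{t=0}^{M-1}I(C_{t+s+1};\Xi_s\mid\mathcal D_{t+s})\le\phi_s(s)\le\mathrm{Ent}(\Xi_s),\tag{5}$$

where $\mathrm{Ent}$ is Shannon entropy.

*Step 2: the player.* Choose $t$ uniformly. Let $(v^t_s,a^t_s)$ be the run of $\pi$ on $C_{t+1},\dots,C_{t+M}$, and define $\Xi_s^t$ as above. By exchangeability, $(\Xi^t_s,\mathcal D_{t+s},C_{t+s+1})$ has the same law as $(\Xi_s,\mathcal D_{t+s},C_{t+s+1})$.

Suppose that after $s$ rounds the player is in state $v$ and has seen the multiset $\mathcal D$. It draws its action from

$$\mathbb P(a^t_s\in\cdot\mid v^t_s=v,\ \mathcal D_{t+s}=\mathcal D),$$

and acts arbitrarily if this is undefined. The law of the next card, given all earlier cards, depends only on their multiset. So for fixed $t$, the player's pair $(v,\mathcal D)$ is a Markov chain $\mathsf P_t$ whose next card has law $\mathbb P(C_{t+s+1}\in\cdot\mid\mathcal D_{t+s}=\mathcal D)$.

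Define a second chain $\mathsf Q_t$ with the same initial law, action probabilities and $\Gamma$. Its next card has law

$$\mathbb P(C_{t+s+1}\in\cdot\mid v^t_s=v,\ a^t_s=a,\ \mathcal D_{t+s}=\mathcal D).$$

By induction on $s$, the marginals of $\mathsf Q_t$ are the laws of $(v^t_s,\mathcal D_{t+s})$. It therefore has the same expected payoff as $\pi$.

*Step 3: comparison.* Stop both chains at absorption. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathsf Q_t\|\mathsf P_t)\le\sum_{s=0}^{M-1}I(C_{t+s+1};\Xi_s\mid\mathcal D_{t+s}).$$

By (5), the average $\overline{\mathrm{KL}}$ over $t$ is at most $M^{-1}\sum_s\mathrm{Ent}(\Xi_s)$. With $\alpha_s=\mathbb P(\Xi_s\ne\dagger)$,

$$\mathrm{Ent}(\Xi_s)\le\alpha_s\ln(|\mathcal V|A)+\alpha_s\ln(e/\alpha_s)\le\alpha_s\big(\ln(|\mathcal V|A)+\ell\big)+e^{-\ell}.$$

Moreover, $\sum_s\alpha_s=\mathbb E\,\mathrm{dur}(\pi)$. By Pinsker's inequality, the expected payoffs differ by at most $\sqrt{2\overline{\mathrm{KL}}}\le\epsilon+\overline{\mathrm{KL}}/(2\epsilon)$. ∎

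### C.3 Comparison and counting

**Lemma 3.** Consider two versions of a run with payoff in $[0,3]$. In the first, the faces at draws are fresh samples from $p$. The second differs only in the law of these faces. At each draw, let $w(z)$ be the first version's expected payoff given the past and the face $z$, and let $f$ be the test (4). Then

$$\mathbb E_2[\text{payoff}]-\mathbb E_1[\text{payoff}]\le5\epsilon+\frac1\epsilon\,\mathbb E_2\sum_{\text{draws}}f(\text{face}).$$

*Proof.* Evaluate the first version's continuation value $w_t$ along the second version. When the face of a draw is revealed, $\ln(1+\epsilon w_t)$ changes by exactly $f(\text{face})$. Every other random choice preserves the conditional mean of $w_t$. By concavity, it does not increase the mean of $\ln(1+\epsilon w_t)$. Sum the changes and use $x-x^2/2\le\ln(1+x)\le x$ for $x\ge0$. ∎

**Lemma 4.** For any learner, with probability at least $1-(J+1)\delta$, the following holds for all weights $\omega_c\ge0$. Suppose steps are flagged at random. Suppose that a step whose pair has active batch $c$ is flagged with probability at most $\omega_c/n_c$, given the past and the chosen action. Then

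$$\sum_k\mathbb P_k(\text{some step of episode }k\text{ is flagged})\le2J+2\ell+8\ell\sum_c\omega_c.$$

*Proof.* For adapted $X_k\in[0,1]$, the process $\exp\sum_k(\frac12\mathbb E_kX_k-X_k)$ is a supermartingale. So with probability at least $1-\delta$,

$$\sum_k\mathbb E_kX_k\le2\sum_kX_k+2\ell.\tag{6}$$

Apply (6) to the indicator that episode $k$ completes a batch. The conditional probabilities of these events sum to at most $2J+2\ell$.

Call a step *timely for $c$* if its pair has active batch $c$ and has completed no new batch earlier in the episode. There are at most $2n_c$ such steps in total. Apply (6) to their number in episode $k$, divided by $2n_c$. Their conditional expected numbers sum to at most $8\ell n_c$.

In an episode that completes no batch, every step is timely for some batch. A union bound over timely steps finishes the proof. ∎

### C.4 Optimism of the virtual run

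**Lemma 5.** With probability at least $1-\delta$, we have $U_k^{\rm vir}\ge\bar V^*(x_k)-8\epsilon$ for all $k$.

*Proof.* Let $\pi^*$ be an optimal deterministic Markov policy of the surrogate. For each nonterminal $x$, let $f_x$ be the test (4) with

$$w(z)=1-\sum_{x'}\kappa(x'\mid x,\pi^*(x),z)\,\bar V^*(x').$$

Shuffle all batches. Call the result *bad* if some $f_x$ sums to more than $\Lambda$ over a suffix of some batch of the pair $(o(x),\pi^*(x))$. When $Z$ is random, each shuffled batch is i.i.d. Markov's inequality and a union bound then give $\mathbb P(\text{bad})\le JT|\mathcal X|e^{-\Lambda}\le\delta^2$. So with probability at least $1-\delta$ we have $\mathbb P(\text{bad}\mid Z)\le\delta$. Fix such a $Z$, any active batches and any start state $x$.

*The reference run.* Generate suits as in Algorithm 1, and deal all faces in order from the shuffled batches. Play $\pi^*$ on the first $M$ cards, with the quitting rules of Algorithm 1. Let $U^*$ be the expected payoff, and let $\varphi$ be the probability that a stop card ends this run. Each round shows a stop card with probability $\beta/W$ and suit $c$ with probability $n_c/W$. Therefore

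$$\mathbb E[\text{rounds played}]=\frac{\varphi W}\beta,\qquad \mathbb E\sum_{\text{draws}}\frac1{n_c}\le\frac\varphi\beta.\tag{7}$$

Let $\tilde g$ be $\bar V^*$ at the last surrogate state reached. Quitting pays $2$, so $U^*\ge\mathbb E\tilde g+\varphi$.

Apply Lemma 3 with payoff $1-\tilde g$. With fresh faces, the continuation value is $1-\bar V^*$ at the current state, so the tests are the $f_x$. Given the cards dealt so far, the face at a draw is uniform on a suffix of length at least $n_c/2$. Unless the shuffle is bad, the conditional mean of the test is thus at most $2\Lambda/n_c$. By (2) and (7),

$$\bar V^*(x)-\mathbb E\tilde g\le5\epsilon+\frac1\epsilon\Big(\frac{2\Lambda\varphi}{\beta}+H\delta\Big)\le6\epsilon+\frac\varphi3.\tag{8}$$

*Comparison with the player.* Take the $2M$ reference cards, and replace all of them by stop cards if there is an overflow. The resulting sequence is exchangeable, so it is a mixture of shuffled decks and Lemma 2 applies. The replacement does not increase the duration of $\pi^*$.

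Now condition on suits without overflow. In the virtual run, each face comes from an unread position that is chosen from the past. It is therefore uniform among the unread entries of its batch. Thus the virtual run has the same law as the player's run on the reference cards.

We have $\ln(|\mathcal V|A)+\ell\le\Lambda$. Lemma 2, together with (2), (3) and (7), gives

$$U^*-U^{\rm vir}\le2N\delta+\epsilon+\frac1{2\epsilon}\Big(\frac{\Lambda\varphi W}{\beta M}+\delta\Big)\le2\epsilon+\frac{8\varphi}{15}.$$

Combine this with (8) and $U^*\ge\mathbb E\tilde g+\varphi$. ∎

### C.5 From the virtual run to the real run

The contexts that occur depend on $Z$. We handle this by bounding the errors of all batches jointly.

Fix $Z$ and a context $\zeta$. Apply Lemma 3 to the real and virtual runs with alarms, regarding the side piles as revealed at the start. In the virtual run, let $m_c$ be the expected number of draws of suit $c$. Let $e_c$ be the expected sum of $f(\text{face})$ over those draws.

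**Lemma 6.** There are functions $\Psi_c(\zeta)\in[0,n_c]$ of $Z$ with two properties.

1. If $c$ is large in $\zeta$, then $e_c\le\dfrac{30}{\theta n_c}(m_c+H\delta)(\Psi_c(\zeta)+1)$.
2. For any fixed contexts $\zeta_c$, one for each batch, $\mathbb E_Z\exp\sum_c\Psi_c(\zeta_c)\le2^J$.

*Proof.* Put $\Psi_c(\zeta)=0$ unless $c$ is large in $\zeta$. For large $c$, let $u_c\le H$ be the number of draws of suit $c$, and let $F_c$ be the sum of their tests, as a function on $\mathcal O$.

Whether the $i$-th draw of suit $c$ occurs, and which test it uses, do not depend on the entries of batch $c$ at positions $r_c+i$ or later. Swapping position $r_c+i$ with position $j$, and summing over $i$, shows that

$$e_c=\mathbb E\,F_c(\text{entry at position }j)\qquad\text{for every }j>2r_c.\tag{9}$$

We generate the shuffles in a particular way. Independently put each entry of every batch in a set $R$ with probability $\theta$, in a set $B$ with probability $\theta$, and in neither otherwise. In batch $c$, list its part $R_c$ of $R$ in random order, followed by all other entries in random order. The shuffles are uniform and independent of the sizes $|R_c|$.

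Let $E$ be the event that $2r_{c'}\le|R_{c'}|\le n_{c'}/2$ for all large batches $c'$. Chernoff bounds and (2) give $\mathbb P(E)\ge1-2N\delta\ge1/2$. On $E$, the run reads only entries in $R$.

Given the shuffles and the sizes, each entry outside $R$ lies in $B$ with probability $\theta/(1-\theta)$. So (9) implies

$$\mathbb P(E)\,e_c=\mathbb E\Big[\gamma_c\sum_{j\in B_c}F_c(Z_j)\Big],\qquad \gamma_c=\frac{(1-\theta)\mathbf 1_E}{\theta(n_c-|R_c|)}\le\frac{2}{\theta n_c},$$

where $\gamma_c=0$ off $E$. Define

$$\bar f_c=\frac{\mathbb E[\gamma_cF_c\mid B]}{\mathbb E[\gamma_cu_c\mid B]},\qquad S_c(B)=\Big(\sum_{j\in B_c}\bar f_c(Z_j)\Big)^+,\qquad \Psi_c(\zeta)=\mathbb E_BS_c(B),$$

with $0/0=0$. The function $\bar f_c$ is a convex combination of tests, so it is a test and $S_c\le n_c$. For each fixed $B$, the function $\bar f_c$ depends only on the entries of $Z$ outside $B$.

*Part 1.* The variable $\Phi=\mathbb E[\mathbf 1_Eu_c\mid R,B]$ is a function of $R$ alone. It lies in $[0,H]$ and has mean at most $m_c$. By Lemma 9,

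$$\mathbb P(E)\,e_c\le\mathbb E[\gamma_cu_cS_c]\le\frac2{\theta n_c}\mathbb E[\Phi(R)S_c(B)]\le\frac{2e^2}{\theta n_c}(m_c+H\delta)(\Psi_c(\zeta)+T\delta).$$

Now use $\mathbb P(E)\ge1/2$, $4e^2\le30$ and $T\delta\le1$.

*Part 2.* Use the same $B$ for all the contexts. Given $B$ and the entries outside it, all the $\bar f_c$ are fixed tests, and the entries in $B$ are independent with laws $p_c$. By Jensen's inequality,

$$\mathbb E_Ze^{\sum_c\Psi_c(\zeta_c)}\le\mathbb E_B\mathbb E_Z\prod_c\Big(1+\exp\sum_{j\in B_c}\bar f_c(Z_j)\Big)\le2^J.\qquad∎$$

**Lemma 7.** With probability at least $1-\delta$, there is a vector $\lambda$ with $\sum_c\lambda_c\le2J$ such that, for all $k$,

$$U_k^{\rm vir}\le U_k^{\rm real}+6\epsilon+3a_k(\lambda).$$

Here $a_k(\lambda)$ is the alarm probability in the real run of episode $k$, computed with $\lambda$ held fixed.

*Proof.* A *selection* consists of the following data:

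- for each batch, the first episode in which it is available, or $\infty$;
- a sequence of $J$ batches, which defines $\lambda^0\equiv1,\lambda^1,\dots,\lambda^J$ by adding one to the listed coordinate at each step;
- for each batch $c$, an episode, a start state and an index $j<J$.

The first item determines the active batches of every episode. A selection therefore specifies one context $\zeta_c$ for each batch. There are at most $((K+1)KJ^2|\mathcal X|)^J$ selections, and $2(K+1)KJ^2\le e^\ell$. By Lemma 6(2) and a union bound, with probability at least $1-\delta$ every selection satisfies

$$\sum_c\Psi_c(\zeta_c)\le J(\ln|\mathcal X|+\ell)+\ell\le J(\Lambda-1).\tag{10}$$

Assume (10). Write $\zeta(k,\lambda)$ for the context formed by episode $k$ and $\lambda$. Start from $\lambda\equiv1$. As long as some $k$ and $c$ satisfy $\Psi_c(\zeta(k,\lambda))+1>\lambda_c\Lambda$, increase that $\lambda_c$ by one.

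Suppose this continues for $J$ steps, and coordinate $c$ is increased $t_c$ times. If $t_c\ge1$, the context of its last increase has $\Psi_c>t_c\Lambda-1\ge t_c(\Lambda-1)$. These contexts belong to a single selection, and $\sum_ct_c=J$. This contradicts (10). So the procedure ends with $\sum_c\lambda_c\le2J$ and

$$\Psi_c(\zeta(k,\lambda))+1\le\lambda_c\Lambda\qquad\text{for all }k,c.$$

Fix $k$, and let $a^{\rm vir}$ be the alarm probability in the virtual run. Every draw is preceded by an alarm coin, and $m_c=0$ if that coin always rings. Hence $a^{\rm vir}\ge\sum_c\lambda_c\beta m_c/n_c$. Lemma 6(1) and (2) give

$$\sum_{c\text{ large}}e_c\le\sum_c\frac{30\lambda_c\Lambda m_c}{\theta n_c}+\frac{60NH\delta}\theta\le\epsilon a^{\rm vir}+\epsilon^2.$$

Alarms raise the expected virtual payoff by at least $a^{\rm vir}$. They raise the expected real payoff by at most $3a_k(\lambda)$. Lemma 3 now yields

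$$U_k^{\rm vir}+a^{\rm vir}\le U_k^{\rm real}+3a_k(\lambda)+5\epsilon+a^{\rm vir}+\epsilon.\qquad∎$$

### C.6 Few observations

**Lemma 8.** There is a learner whose surrogate regret is $O(\sqrt{NO\ell^3K})$ with probability at least $1-(J+2)\delta$.

*Proof.* Put $\epsilon'=\sqrt{NO\ell^3/K}$ and $\beta'=2O\ell/\epsilon'$. We may assume $\epsilon'\le1$.

The empirical law $\hat p_c$ of a batch satisfies $\mathbb P(n_c\mathrm{KL}(\hat p_c\|p_c)>t)\le(n_c+1)^Oe^{-t}$ (Cover and Thomas, 2006, Theorem 11.2.1). So with probability at least $1-\delta$, every batch has $\mathrm{KL}(\hat p_c\|p_c)\le2O\ell/n_c$.

For planning, insert an alarm before each step. It rings with probability $\min\{1,\beta'/n_c\}$ if the pair has active batch $c$, and with probability one if the pair has none. Let $U_t(\pi)$ and $\hat U_t(\pi)$ be the values under $p$ and $\hat p$ when an alarm ends the run with payoff $t$. The learner plays a maximizer $\pi_k$ of $\hat U_2$ for the whole episode.

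Let $\hat a(\pi)$ be the alarm probability under $\hat p$. By the chain rule, the relative entropy of the run under $\hat p$ with respect to the run under $p$ is at most $\epsilon'\hat a(\pi)$. Their total variation distance is thus at most $\sqrt{\epsilon'\hat a(\pi)/2}\le\epsilon'+\hat a(\pi)/8$. Consequently,

$$\bar V^*(x_k)\le U_1(\pi^*)\le\hat U_2(\pi^*)+\epsilon'\le\hat U_3(\pi_k)-\hat a(\pi_k)+\epsilon'\le U_3(\pi_k)+4\epsilon'.$$

Also $U_3(\pi_k)\le\bar V^{\pi_k}(x_k)+3\mathbb P_k(\text{alarm})$. By Lemma 4, the regret is at most $4\epsilon'K+3(2J+2\ell+8\ell\beta'J)=O(\epsilon'K)$. ∎

### C.7 Proof of Theorem 1

Run `DECK-PRM` in the surrogate. The events of Lemmas 4, 5 and 7 hold together with probability at least $1-(J+3)\delta\ge1-\rho/2$. Since $U_k^{\rm real}\le\bar V^{\pi_k}(x_k)+2\mathbb P_k(\text{quit})$, we obtain

$$\bar V^*(x_k)-\bar V^{\pi_k}(x_k)\le14\epsilon+2\mathbb P_k(\text{quit})+3a_k(\lambda).$$

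An action with active batch $c$ meets a stop card while pending with probability at most $\beta/n_c$. This is trivially true if $c$ is not large. The action is executed in either case, so Lemma 4 applies with $\omega_c=\beta$. The other causes of quitting are bounded by (3). For the alarms, apply Lemma 4 with $\omega_c=\lambda_c\beta$.

Since $\ell\beta J\le240\epsilon K$, the surrogate regret is at most

$$14\epsilon K+2K(N+1)\delta+5(2J+2\ell+16\ell\beta J)=O(\epsilon K)=O\big(\sqrt{N\Lambda\ell^3K}\big).$$

We have $\ell=O(\iota)$ and $\Lambda=O(\min\{d,\Delta\}\iota)$. When $O<\min\{d,\Delta\}$, use Lemma 8 instead. In both cases, the surrogate regret is $O(\iota^2\sqrt{d_*OAK})$ with probability at least $1-\rho/2$.

By Lemma 1, the true and surrogate interactions can be coupled so that they agree in all $K$ episodes with probability at least $1-\rho/2$. On that event, the true regret is at most $H$ times the surrogate regret plus $4H$. Since $H^2K=HT$, the theorem follows. ∎

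## D Proof of the Lower Bound

Put $d_*=\min\{d,\Delta,O\}$ and $m=10\max\{1,\lfloor d_*/200\rfloor\}$. Then $d_*/40\le m\le\min\{\Delta,O\}/20$. All vectors in this section are over $\mathbb F_2$.

### D.1 Two codes

For $\gamma\le1/2$, a Hamming ball of radius $\gamma n$ in dimension $n$ has at most $2^{nh_2(\gamma)}$ points, where $h_2$ is binary entropy. We have $h_2(1/10)<0.47$ and $h_2(1/4)<0.82$. The following objects therefore exist.

1. An $(m/2)\times m$ matrix $P$ whose nontrivial row combinations all have weight greater than $m/10$. A random matrix fails with probability at most $2^{m/2-0.53m}<1$. Let $\mathcal C=\ker P$.
2. A vector $w$ at distance greater than $m/10$ from $\mathcal C$. The balls around $\mathcal C$ cover at most $2^{0.97m}$ points.
3. Vectors $g_1,\dots,g_{20m}\in\mathbb F_2^{7m/2}$ such that each $v\ne0$ has $g_\alpha\cdot v=1$ for more than a quarter of the indices $\alpha$. Random vectors fail with probability at most $2^{3.5m-3.6m}<1$.

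### D.2 The machine

A label consists of a vector

$$v\in\mathbb F_2^{m}\times\mathbb F_2^{[m]\times\{0,1\}}\times\mathbb F_2^{m/2}$$

and two flags, *win* and *pay*. The machine has states $(\alpha,\chi,\omega)\in[20m]\times\{0,1\}^2$. It also has a start state, which draws $\alpha$ uniformly and then acts as $(\alpha,0,0)$.

Reading a label adds $g_\alpha\cdot v$ to $\chi$. The win flag sets $\omega=1$. The pay flag gives reward $\mathbf 1\{\chi=0\}(3+\omega)/4$, and all other rewards are zero. The signal is the reward.

The machine has $80m+1$ states. Its ambiguity is at most $20m$, because $\alpha$ and the labels determine its state. This is at most $d$ when $d\ge200$.

If $d<200$, then $m=10$, and we use a deterministic machine of constant size instead. It stores $\omega$ and the whole sum of the label vectors, and it treats $\chi$ as zero exactly when this sum is zero.

If $\Delta<H$, add a step counter capped at $\Delta$. Every transition that enters counter value $\Delta$ also emits the new state. The blackout length is then at most $\Delta$, and the ambiguity does not increase.

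### D.3 The environment

Assign a bit to each action, using both bits. Write $\mathbf e$ for unit vectors. Unspecified labels have zero vector and no flags. An episode has six stages.

1. **Commit.** Along a chain of $m$ observations, the agent chooses bits $u_1,\dots,u_m$. Step $l$ has label $u_l(\mathbf e_l,0,P\mathbf e_l)$.
2. **Choose an arm.** The agent descends a binary tree of depth $\lfloor\log_2O\rfloor-2$ and picks an action at a leaf. This pair of a leaf and an action is an *arm*. There are $N'\ge OA/8$ arms.
3. **Observe.** Arm $i$ has an unknown word $\xi_i\in\mathbb F_2^m$. It leads to observation $(j,s)\in[m]\times\{0,1\}$ with probability $(1+\eta(-1)^{s+\xi_{i,j}})/(2m)$, where $\eta=\min\{1,\sqrt{mN'/(400K)}\}$.
4. **Declare.** At $(j,s)$, the agent chooses a bit $b$. The label is $(0,\mathbf e_{j,b},0)$, with the win flag if $b=s$.
5. **Recite.** For $l=1,\dots,m$, the agent chooses a bit $u'_l$, with label $(u'_l\mathbf e_l,0,0)$. The next observation records $(l,u_l')$. There the agent chooses a bit $t_l$, with label $(0,t_l\mathbf e_{l,u'_l},0)$.
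6. **Collect.** The agent stays at a sink whose label has the pay flag.

This uses at most $6m+O/2\le O$ observations, and the remaining ones are unreachable. Every policy reaches the sink after the same number of steps, which is at most $3m+\log_2O\le\Delta/2$. The agent therefore spends a fixed number $H'\ge H/2$ of steps there, and the counter reveals nothing before it arrives.

The label vectors sum to

$$\Big(u+u',\ \ \mathbf e_{j,b}+\sum_lt_l\mathbf e_{l,u'_l},\ \ Pu\Big).$$

This is zero exactly when $u'=u\in\mathcal C$, $(t_l)_l=\mathbf e_j$ and $b=u_j$.

The signals before the sink are constant, so the sum is independent of $\alpha$. If the sum is nonzero, then $\chi=0$ with probability at most $3/4$. Given the visible path to the sink, the mean reward per step there is thus at most

$$\tfrac34+\tfrac14\mathbf 1\{u\in\mathcal C,\ u_j=s\}.$$

For $u\in\mathcal C$, a truthful declaration and recital attain this value. Averaged over the outcome of arm $i$, it equals

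$$\frac78+\frac\eta8\Big(1-\frac{2\,\mathrm{dist}(u,\xi_i)}m\Big).$$

Suppose exactly one arm has $\xi_i\in\mathcal C$, and all others have $\xi_i\in w+\mathcal C$. The first arm allows mean reward $7/8+\eta/8$ per step. The others allow at most $7/8+\eta/10$. Each episode that uses a wrong arm therefore costs at least $H\eta/80$ in expectation.

### D.4 Proof of Theorem 2

Under the prior $\mathbb P_0$, all words are independent and uniform on $w+\mathcal C$. The prior $\mathbb P_i$ is the same, except that $\xi_i$ is uniform on $\mathcal C$. Put $n=\lfloor4K/N'\rfloor\le K/2$, so that $n\eta^2\le m/100$.

Fewer than $N'/4$ arms can be used more than $n$ times. Hence, for any learner, there is an arm $i$ such that the event $E_i$ of using it more than $n$ times has $\mathbb P_0(E_i)\le1/4$.

Relative to the uniform law, the first $n$ outcomes $(j_t,s_t)$ of this arm have density

$$\sum_{S\subseteq[n]}\eta^{|S|}(-1)^{\sum_{t\in S}s_t}\ \mathbb E(-1)^{\xi_i\cdot v_S},\qquad v_S=\sum_{t\in S}\mathbf e_{j_t}.$$

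If $|S|\le m/10$, then $v_S$ is either zero or outside the row space of $P$. The expectation is then $1$ under both priors or $0$ under both. For larger $S$, the two expectations differ by at most $2$.

The terms for different $S$ are orthogonal. The total variation distance between the two laws is therefore at most

$$\Big(\sum_{r>m/10}\binom nr\eta^{2r}\Big)^{1/2}\le\Big(\sum_{r\ge2}(e/10)^r\Big)^{1/2}<\frac13.$$

The event $E_i$ is determined by these $n$ outcomes and by independent randomness that has the same law under both priors. So $\mathbb P_i(E_i)\le7/12$. Off $E_i$, at least $K/2$ episodes use a wrong arm. The expected regret under $\mathbb P_i$ is thus at least

$$\frac5{12}\cdot\frac K2\cdot\frac{H\eta}{80}=\frac1{384}\min\Big\{T,\ \frac{\sqrt{mN'HT}}{20}\Big\}.$$

Since $mN'\ge d_*OA/320$, some kernel in the support of $\mathbb P_i$ gives the claimed bound. ∎

## E Technical Lemmas

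The last lemma is a two-function hypercontractive inequality for disjoint random sets. Its reduction to one coordinate is the standard one (O'Donnell, 2014, Chapter 9).

**Lemma 9.** Let $\ell\ge2$, $\theta=1/(8\ell)$ and $\delta=e^{-\ell}$. Independently put each element of a finite set in $R$ with probability $\theta$, in $B$ with probability $\theta$, and in neither otherwise. If $0\le\Phi\le M_1$ and $0\le S\le M_2$, then

$$\mathbb E[\Phi(R)S(B)]\le e^2(\mathbb E\Phi+M_1\delta)(\mathbb ES+M_2\delta).$$

*Proof.* Define $s$ by $1-1/s=1/\ell$. By the weighted AM–GM inequality,

$$\|\Phi\|_s\le M_1^{1/\ell}(\mathbb E\Phi)^{1-1/\ell}=e\,(M_1\delta)^{1/\ell}(\mathbb E\Phi)^{1-1/\ell}\le e(\mathbb E\Phi+M_1\delta).$$

The same holds for $S$. It therefore suffices to prove $\mathbb E[\Phi S]\le\|\Phi\|_s\|S\|_s$ for nonnegative functions. This follows by induction from the case of one element: condition on the first element, apply the induction hypothesis, and then apply the one-element inequality to the conditional norms.

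For one element, normalize $\mathbb E\Phi=\mathbb ES=1$. Put $u=\theta\Phi(1)$ and $v=\theta S(1)$, where the argument $1$ means that the element is present. A direct computation gives

$$\mathbb E[\Phi S]=1-\frac{(u-\theta)(v-\theta)}{(1-\theta)^2}.$$

Both norms are at least one. By symmetry, we may therefore assume that $a=u-\theta>0$ and $b=\theta-v\in(0,\theta]$. Then $\ln\mathbb E[\Phi S]\le2ab$.

Jensen's inequality gives $\ln\|\Phi\|_s\ge(1-1/s)\,\mathbb E[\Phi\ln\Phi]=8\theta\,\mathrm{kl}(u,\theta)$, where $\mathrm{kl}$ is binary relative entropy. Likewise, $\ln\|S\|_s\ge8\theta\,\mathrm{kl}(v,\theta)$. Since $\mathrm{kl}(x,y)\ge(x-y)^2/(2\max\{x,y\})$,

$$\mathrm{kl}(u,\theta)+\mathrm{kl}(v,\theta)\ge\frac{a^2}{2(a+\theta)}+\frac{b^2}{2\theta}\ge\frac{ab}{4\theta}.$$

For the last step, use $a^2+b^2\ge2ab$ if $a\le\theta$, and use $a^2/(2(a+\theta))\ge a/4$ if $a>\theta$. Hence $\ln(\|\Phi\|_s\|S\|_s)\ge2ab\ge\ln\mathbb E[\Phi S]$. ∎
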